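\documentclass[10pt]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CF}{\mathcal C_F}
\newcommand{\CG}{\mathcal C_G}
\newcommand{\CC}{\mathcal C_C}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\overline{\mathrm{err}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Asynchronous Parareal with random computing times:\\
speedup limit and random-matrix fluctuations on a fixed time interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
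\maketitle

\begin{abstract}
\noindent In the asynchronous Parareal scheme, a processor looks for new data only between two fine solves. We determine the resulting time to solution when a fixed time interval is shared by $p\to\infty$ processors, the latency is constant, and the iteration durations are i.i.d.\ with a bounded density of compact support in $(0,\infty)$. For nonlinear problems under standard Lipschitz assumptions, with a coarse propagator of order exactly $q$, the error stays of order $p^{-q}$ until an explicit time proportional to $p$, and then falls below every power of $p$. However cheap the coarse propagator is, the limiting speedup is at most $2/(1+\chi^2)$, where $\chi$ is the coefficient of variation of the durations. For nondegenerate linear problems, including the heat equation with smooth data and backward Euler propagators, we resolve the transition. The error descends by factors of order $p^{-(q+1/2)}$, and the time of the $k$th descent fluctuates like the largest eigenvalue of a $k\times k$ Gaussian Hermitian matrix. Reading the data $r$ times per fine solve multiplies the speedup bound by $r$.
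\end{abstract}

\section{Introduction}

The Parareal method \cite{LMT} splits a time interval among $p$ processors, which apply an accurate propagator $F$ in parallel and exchange corrections through a cheap propagator $G$. Its synchronous form is well understood \cite{GV,GH,GLRS}. On a fixed interval, if $G$ has order $q$, each iteration gains a factor $O(p^{-q})$. With a pipelined implementation \cite{Aub}, the speedup then approaches the ratio $\CF/\CG$ of the costs of the two propagators, when communication is neglected.

Asynchronous iterations \cite{CM} remove waiting by letting each processor use whatever data it has received. Magoul\`es \& Gbikpi-Benissan \cite{MGB} applied them to Parareal. They proved convergence when $\|G\|+\|F-G\|<1$, as well as finite termination, and gave the cost as $p\,\CG+\kappa(\CF+\CG)$, where $\kappa$ is the largest local iteration count. This leads again to the speedup $\CF/\CG$, provided that $\kappa=o(p)$. Their analysis does not determine $\kappa$, and leaves open its relation to the synchronous count. In the experiments of \cite{ZGM}, the asynchronous count grows with $p$ while the synchronous one does not. Random computing times have been studied for other asynchronous methods (see, e.g., \cite{HY}), but we know of no result giving the running time of this one.

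We therefore ask how long asynchronous Parareal takes on identical processors whose computing times fluctuate independently. We keep the time interval fixed, let $p\to\infty$, and assume a constant latency $\CC$ and iteration durations $\xi$ with a bounded density, bounded above and away from zero. Under Lipschitz and nondegeneracy assumptions, the error keeps the order of the coarse solution until the time
\[
\omega p+o(p),\qquad \omega=\frac{\E\xi^2}{2\,\E\xi}+\CG+\CC,
\]
and then collapses (Theorem~\ref{th:cutoff}). Since $\omega>\CF/2$, the limiting speedup is less than two. For the linear problems specified in section~\ref{sec:model}, the collapse takes place in a window of width $\sqrt p$. Inside it, the error has the exact order $p^{-(q+1/2)K}$, where $K$ is a random integer whose limit law we identify (Theorem~\ref{th:window}). As a consequence, for a tolerance $p^{-s}$ with $k<s/(q+\frac12)<k+1$ and $k\ge1$, the time to solution $\mathcal T$ satisfies
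\[
\frac{\mathcal T-\omega p}{\sigma\sqrt p}\ \Longrightarrow\ \Lambda_k .
\]
Here $\sigma$ is explicit and $\Lambda_k$ is the largest eigenvalue of a $k\times k$ matrix from the Gaussian unitary ensemble (GUE).

Two ingredients come from other fields. The delay $\E\xi^2/(2\,\E\xi)$ is that of the waiting-time paradox, and its accumulation along a line of nodes is known from work on the age of information \cite{Yates,KU}. Vet\H o \& Vir\'ag \cite{VV} showed, by Skorokhod reflection, that allowing a bounded number of jumps between coalescing simple random walks leads to Brownian last passage percolation. The latter first arose for queues in series \cite{GW} and has GUE laws \cite{Bar,GTW}. We show that the asynchronous error is a sum over paths of this kind, and adapt the reflection argument to renewal clocks. To obtain the size of the error we must also count these paths, which is where the additional half order comes from.

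Section~\ref{sec:clocks} collects the estimates on random clocks. In section~\ref{sec:parareal} we expand the error into words and study the times at which the words arrive. Section~\ref{sec:perf} deduces the running time and the speedup. Section~\ref{sec:num} discusses published measurements, and section~\ref{sec:concl} concludes.

\section{General random clocks}
\label{sec:clocks}

\subsection{Timing model}

Let $\xi$ have a bounded density $f$ supported in $[a,b]$, with $0<a<b<\infty$, and set
\[
m=\E\xi,\qquad \chi^2=\frac{\Var\xi}{m^2},\qquad
\mu=\frac{\E\xi^2}{2m}=\frac{1+\chi^2}{2}\,m,\qquad
\sigma^2=\frac{\E\xi^3}{3m}-\mu^2 .
\]
The \emph{clock} of processor $i$ is the sequence $S_{i,n}=\xi_{i,1}+\dots+\xi_{i,n}$, $n\ge0$, where all the $\xi_{i,n}$ are independent copies of $\xi$. We fix an integer $r\ge1$, which will be the number of reads per fine solve, and put $B=2rb$. The law of $\xi$ does not depend on $p$, although the unit of time may. The coarse cost $\CG\in[0,a)$ and the latency $\CC\ge0$ may depend on $p$, provided that $\CC$ stays bounded. We write
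\[
\nu=\mu+\CC,\qquad \omega=\nu+\CG .
\]
For $s>0$, let
\[
N_i(s)=\min\{S_{i,n}: S_{i,n}\ge s\},\qquad \Phi_i(s)=N_i(s+\CC),\qquad Q_i(s)=\Phi_i(s)-s-\nu .
\]
The maps $\Phi_i$ are i.i.d.\ and nondecreasing, and $-\mu\le Q_i\le b-\mu$. Let $\mathcal H_i$ be generated by the first $i$ clocks. A \emph{trajectory} is an adapted sequence $(x_i)_{i\ge j}$ with $x_j>0$ and $x_i\ge\Phi_i(x_{i-1})$ for $i>j$.

Positive constants $c,C$ are independent of $p$ and may change from line to line. We write $X=O_{\PP}(Y)$ if $X/Y$ is tight, $X=o_{\PP}(Y)$ if $X/Y\to0$ in probability, and ``w.h.p.'' for ``with probability tending to one''. All limits are taken as $p\to\infty$.

\subsection{Renewal estimates}

We recall two known results.

\begin{theorem}[see {\cite[Theorem VII.2.10]{Asm}}]
\label{th:renewal}
If $\xi$ has a density and a finite exponential moment, then the law of $N_i(s)-s$ converges in total variation, exponentially fast in $s$, to the law with density $\PP(\xi>y)/m$ on $y>0$.
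\end{theorem}

This limit has mean $\mu$ and variance $\sigma^2>0$. Let now $\Lambda_k$ be the largest eigenvalue of a $k\times k$ Hermitian matrix $H$ with density proportional to $\exp(-\operatorname{tr}H^2/2)$.

\begin{theorem}[Baryshnikov \cite{Bar}; Gravner, Tracy \& Widom \cite{GTW}]
\label{th:gue}
Let $\mathsf B_1,\mathsf B_2,\dots$ be independent standard Brownian motions, $V_1=\mathsf B_1$, and
\[
V_k(u)=\max_{0\le y\le u}\bigl(V_{k-1}(y)+\mathsf B_k(u)-\mathsf B_k(y)\bigr).
\]
Then $V_k(1)$ has the law of $\Lambda_k$.
\end{theorem}

\begin{lemma}
\label{lem:basic}
There are $\gamma,\theta\in(0,1)$ and $v>0$ such that, for all $s>0$ and $g\ge0$:
\begin{enumerate}[(i)]
\item $|\E Q_i(s)|+|\Var Q_i(s)-\sigma^2|\le Ce^{-\gamma s}$;
\item $|\Cov(Q_i(s),Q_i(s+g))|\le Ce^{-\gamma g}$;
\item if $g\ge a$ and $0<z\le1$, then
$\E e^{-z(\Phi_i(s+g)-\Phi_i(s))}\ge(1+vz^2)e^{-zg}-Cze^{-\gamma s}$;
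\item every trajectory satisfies $\E[e^{-\gamma x_{j+n}}\mid\mathcal H_j]\le\theta^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from Theorem~\ref{th:renewal}, since $Q_i$ is bounded. In (ii) we may assume $g>b$. Given the clock up to $\Phi_i(s)$, the variable $Q_i(s+g)+\mu$ has the law of $N_i(y)-y$ for some $y\ge g-b$. Hence the conditional mean of $Q_i(s+g)$ is $O(e^{-\gamma g})$, which gives (ii).

The density of $N_i(s)$ at $y\ge s$ is $\E\sum_{n:S_{i,n}<s}f(y-S_{i,n})$. At most $b/a$ terms are nonzero, so this density is at most $M=\|f\|_\infty b/a$. Put $d=\min\{a,1/(4M)\}$, and for $g\ge a$ let $\Delta=\Phi_i(s+g)-\Phi_i(s)-g$. If $\Phi_i(s)\ge s+g+\CC$, then $|\Delta|=g\ge d$. Otherwise, given $\Phi_i(s)$, the variable $\Delta$ has a density bounded by $M$. Thus $\PP(|\Delta|\ge d)\ge1/2$. As $|\Delta|\le b$, we have
\[
e^{-z\Delta}\ge1-z\Delta+\tfrac12e^{-b}z^2\Delta^2,
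\]
and (iii) follows by using (i) to bound $\E\Delta$. Finally, the density bound gives $\PP(\Phi_i(s)\ge s+d)\ge1/2$, whence (iv) with $\theta=(1+e^{-\gamma d})/2$.
\end{proof}

\begin{lemma}
\label{lem:ld}
For each $\eta>0$ there are $c,C$ such that, for every trajectory and $j<i\le p$,
\[
\PP\Bigl(\Bigl|\sum_{l=j+1}^iQ_l(x_{l-1})\Bigr|>\eta p\Bigr)\le Ce^{-cp}.
\]
\end{lemma}

\begin{proof}
Subtract from each term its conditional mean given $\mathcal H_{l-1}$. By Azuma's inequality, the resulting martingale exceeds $\eta p/2$ in absolute value with exponentially small probability. The first $\lfloor\eta p/(4b)\rfloor$ conditional means contribute at most $\eta p/4$. By Lemma~\ref{lem:basic}(i) and (iv), the sum of the absolute values of the others has expectation at most $C\theta^{\eta p/(4b)}$, and Markov's inequality applies.
\end{proof}

\begin{lemma}
\label{lem:coal}
Let $x>0$ and $x+a\le x'\le x+B$. Let $g_n$ be the distance between the images of $x$ and $x'$ under $\Phi_{j+n}\circ\dots\circ\Phi_{j+1}$. Then $\PP(g_n>0)\le C/\sqrt{n+1}$.
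\end{lemma}

\begin{proof}
We have $g_l\in\{0\}\cup[a,\infty)$, and $0$ is absorbing. By Lemma~\ref{lem:basic}(i) and (iv), $\E g_l\le C$. Take $z=(n+1)^{-1/2}$. Summing (iii) over the steps and using (iv), we get
\[
vz^2\sum_{l=0}^n\E[e^{-zg_l};\,g_l>0]\le1-e^{-zB}+Cz\le Cz .
\]
Since $1\le e^{-zg}+zg$,
\[
(n+1)\PP(g_n>0)\le\sum_{l=0}^n\PP(g_l>0)\le C/z+C(n+1)z\le C\sqrt{n+1}.\qedhere
\]
\end{proof}

\section{Parareal iterations on random clocks}
\label{sec:parareal}

\subsection{Computational model}
\label{sec:model}

Divide a fixed interval $[0,T]$ into $p$ parts of length $\Delta T=T/p$. Let $F_i,G_i$ be the fine and coarse propagators on the $i$th part, acting on a Banach space, and let $D_i=F_i-G_i$. The target is $\lambda_0^*=u^{(0)}$, $\lambda_i^*=F_i(\lambda_{i-1}^*)$.

Processor $i$ first computes the coarse solution $\lambda_0^0=u^{(0)}$, $\lambda_j^0=G_j(\lambda_{j-1}^0)$, up to $j=i$. This takes the time $i\,\CG$. Each of its fine solves is cut into $r$ pieces, and it repeats the following \emph{cycle} without ever waiting:
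\begin{enumerate}
\item perform one piece of the current fine solve;
\item read the latest value received from processor $i-1$, which is initially $\lambda_{i-1}^0$;
\item apply $G_i$ to it, add the last completed correction $D_i(\cdot)$, if any, and send the result to processor $i+1$.
\end{enumerate}
The first fine solve starts from $\lambda_{i-1}^0$, and the next ones from the values read in cycles $r,2r,\dots$. The case $r=1$ is Algorithm~2 of \cite{MGB}. Larger values of $r$, in the spirit of flexible communication \cite{FS}, are covered by the same proofs.

Let $\lambda_i^n$ be the result of cycle $n$, and let $\ell_i(n)$ be the index of the value read in that cycle, with $\ell_i(0)=0$ and $\ell_1\equiv0$. Then
\begin{equation}
\label{eq:iter}
\lambda_i^n=G_i\bigl(\lambda_{i-1}^{\ell_i(n)}\bigr)+D_i\bigl(\lambda_{i-1}^{\ell_i'(n)}\bigr),\qquad
\ell_i'(n)=\begin{cases}\ell_i(r\lfloor n/r\rfloor-r),&n\ge r,\\-1,&n<r,\end{cases}
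\end{equation}
where the second term is omitted if $\ell_i'(n)=-1$.

Cycle $n$ lasts $\xi_{i,n}$, so the mean cost of a fine solve is $\CF=r(m-\CG)$. The cycle ends at the wall-clock time $i\,\CG+S_{i,n}$, and its read occurs $\CG$ earlier. Messages take the time $\CC$. Therefore, for $i\ge2$ and $l\ge1$,
\begin{equation}
\label{eq:read}
\ell_i(n)\ge l\quad\iff\quad S_{i,n}\ge S_{i-1,l}+\CC .
\end{equation}
Let $n_i(t)\ge0$ be the number of cycles completed by processor $i$ at time $t\ge0$, and set
\[
\err(t)=\max_{i\le p}\|\lambda_i^{n_i(t)}-\lambda_i^*\|,\qquad
\Err(t)=\sup_{t'\ge t}\err(t'),\qquad
\mathcal T_\varepsilon=\min\{t:\Err(t)\le\varepsilon\}.
\]
The time to solution $\mathcal T_\varepsilon$ does not include the detection of convergence.

We use the following assumptions, in which $q\ge1$ is an integer.
\begin{itemize}
\item[(H)] For some $C_0$, the map $G_i-\mathrm{Id}$ is $(C_0/p)$-Lipschitz, $D_i$ is $\alpha$-Lipschitz, and $\|D_i(\lambda_{i-1}^*)\|\le\alpha$, where $\alpha=C_0p^{-q-1}$.
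\item[(N)] There are arbitrarily small $\delta>0$ with $\liminf_p p^q\|\lambda^0_{\lfloor\delta p\rfloor}-\lambda^*_{\lfloor\delta p\rfloor}\|>0$.
\item[(L)] The problem is $u'=Lu$, with $L$ bounded and $L^nu^{(0)}\ne0$ for all $n$. The propagators are commuting linear operators $\mathcal F,\mathcal G$, independent of $i$, with $\mathcal G=I+\Delta T L+O(\Delta T^2)$ and $\mathcal F-\mathcal G=c_q(\Delta T L)^{q+1}+o(\Delta T^{q+1})$, $c_q\ne0$.
\item[(P)] The problem is $u'=Lu$, with $L$ self-adjoint and nonpositive on a Hilbert space, possibly unbounded. The vector $u^{(0)}$ lies in the domain of every power of $L$, and $Lu^{(0)}\ne0$. The operator $\mathcal G$ is one backward Euler step, $\mathcal F$ is the exact flow or at least two equal backward Euler steps, and $q=1$.
\end{itemize}
Assumption (H) is of the kind used in the nonlinear synchronous theory \cite{GH}, and (N) says that the order of $G$ is not higher than $q$. Clearly, (L) implies (H). Assumption (P) covers the heat equation.

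\subsection{Error expansion}

Expanding $F_i\cdots F_1=(G_i+D_i)\cdots(G_1+D_1)$ in the linear case gives one product $\Pi_w$ for each word $w\in\{0,1\}^i$, where $w_j=0$ selects $G_j$ and $w_j=1$ selects $D_j$. Let $|w|$ be the number of ones in $w$. We define the \emph{arrival index} of a word by $n(\emptyset)=0$ and, for $w$ of length $i-1$,
\[
n(w0)=\min\{n:\ell_i(n)\ge n(w)\},\qquad n(w1)=\min\{n:\ell_i'(n)\ge n(w)\}.
\]
Since $\ell_i$ and $\ell_i'$ are nondecreasing,
\begin{equation}
\label{eq:galois}
n(w0)\le n\iff n(w)\le\ell_i(n),\qquad n(w1)\le n\iff n(w)\le\ell_i'(n).
\end{equation}
Moreover, $n(0^i)=0$ and $n(w1)=r\lceil n(w0)/r\rceil+r$.

\begin{proposition}
\label{prop:words}
For linear propagators,
\begin{equation}
\label{eq:exact}
\lambda_i^*-\lambda_i^n=\sum_{w\in\{0,1\}^i,\ n(w)>n}\Pi_wu^{(0)} .
\end{equation}
Under \textup{(H)}, without linearity and with $\beta=1+C_0/p$,
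\begin{equation}
\label{eq:major}
\|\lambda_i^*-\lambda_i^n\|\le\sum_{w\in\{0,1\}^i,\ n(w)>n}\alpha^{|w|}\beta^{i-|w|}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:iter}, \eqref{eq:galois} and induction on $i$, the iterate $\lambda_i^n$ is the sum of $\Pi_wu^{(0)}$ over the words with $n(w)\le n$. This gives \eqref{eq:exact}. Let $E_i^n$ be the right side of \eqref{eq:major}. By \eqref{eq:galois},
\[
E_i^n=\beta E_{i-1}^{\ell_i(n)}+\alpha E_{i-1}^{\ell_i'(n)},\qquad E_0^0=0,\qquad E_{i-1}^{-1}=(\alpha+\beta)^{i-1}\ge1 .
\]
Subtract $\lambda_i^*=G_i(\lambda_{i-1}^*)+D_i(\lambda_{i-1}^*)$ from \eqref{eq:iter}. Then \eqref{eq:major} follows by induction from the Lipschitz bounds, using $\|D_i(\lambda_{i-1}^*)\|\le\alpha$ when $\ell_i'(n)=-1$.
\end{proof}

For a word of length $i$, put $\tau(w)=S_{i,n(w)}$. By \eqref{eq:read}, for $w$ of length $i-1$,
\begin{equation}
\label{eq:tau}
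\tau(0^i)=0,\qquad \tau(w0)=\Phi_i(\tau(w))\ \text{ if }|w|\ge1,\qquad a\le\tau(w1)-\tau(w0)\le B .
\end{equation}
A word of length $i$ is \emph{late} at time $t$ if $n(w)>n_i(t)$. This means that $|w|\ge1$ and $i\,\CG+\tau(w)>t$. Let $Z_l(t)$ be the number of late words of length $p$ with $l$ ones, and let
\[
K(t)=\min\{l:Z_l(t)>0\}\in\{1,\dots,p\}\cup\{\infty\}.
\]

\begin{corollary}
\label{cor:super}
Under \textup{(H)},
\begin{equation}
\label{eq:super}
\Err(t)\le C\sum_{l\ge K(t)}Z_l(t)\alpha^l\le C\,\frac{(C_0p^{-q})^{K(t)}}{K(t)!},
\end{equation}
where the last expression is zero if $K(t)=\infty$. In particular, all iterates have error $O(p^{-q})$.
\end{corollary}

\begin{proof}
If a word of length $i$ is late at a time $t'\ge t$, then padding it with zeros gives a word of length $p$ which is late at $t$. Apply \eqref{eq:major}, with $\beta^p\le e^{C_0}$ and $Z_l\le p^l/l!$.
\end{proof}

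\begin{remark}
Proposition~\ref{prop:words} also holds for synchronous iterations, where $r=1$ and $\ell_i(n)=n$ for $i\ge2$. Then $n(w)=|w|$, and we recover the superlinear bound of \cite{GV,GH}, with $K=k+1$ after $k$ iterations.
\end{remark}

\subsection{Arrival times}

To first order, a sparse word needs the time $\nu$ for each position after its first one.

\begin{proposition}
\label{prop:lln}
For each $\eta>0$ there is $\eta'>0$ such that, w.h.p., every word $w$ of length $i\le p$, with $1\le|w|\le\eta'p$ and first one at position $j$, satisfies $|\tau(w)-(i-j)\nu|\le\eta p$.
\end{proposition}

\begin{proof}
The values $x_l=\tau(w_1\cdots w_l)$, $l\ge j$, form a trajectory, and \eqref{eq:tau} gives
\[
0\le\tau(w)-(i-j)\nu-\sum_{l=j+1}^iQ_l(x_{l-1})\le B|w| .
\]
Apply Lemma~\ref{lem:ld} with $\eta/2$, and let $c$ be its exponent. For $\eta'$ small enough, $B\eta'\le\eta/2$ and the number of words concerned is $O(e^{cp/2})$. A union bound finishes the proof.
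\end{proof}

We next consider the last arrival among words with at most $k$ ones. For later use, we allow the ones only in a random set of positions.

\begin{proposition}
\label{prop:front}
Let $\rho=\rho_p\in(0,1]$ satisfy $\rho\sqrt p\to\infty$. Let $J$ contain each positive integer with probability $\rho$, independently of the others and of the clocks. Let $X_i^k$ be the largest $\tau(w)$ among words of length $i$ with at most $k$ ones, all located in $J$. Then, for fixed $k\ge1$,
\[
\frac{X_p^k-\nu p}{\sigma\sqrt p}\Longrightarrow\Lambda_k .
\]
\end{proposition}

\begin{proof}
Given $\min J=j\le p$, the variable $X_p^k$ has the law of $X_{p-j+1}^k$ given $1\in J$. Since $\min J=o_{\PP}(\sqrt p)$, we may condition on $1\in J$. We add $J\cap[1,i]$ to $\mathcal H_i$, which does not affect the preceding lemmas. Now $X^0=0$, and each $X^k$ with $k\ge1$ is a trajectory starting from $X_1^k=S_{1,r}\le B$. Set
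\[
\pi_i^k=X_i^k-\Phi_i(X_{i-1}^k)\ge0,\qquad Y_i^k=X_i^k-(i-1)\nu,\qquad W_i^k=\sum_{l=2}^iQ_l(X_{l-1}^k),
\]
so that $Y_i^k=Y_1^k+W_i^k+\sum_{l=2}^i\pi_l^k$.

\emph{Reflection.} We always have $X_i^k\ge X_i^{k-1}$. If $\pi_i^k>0$, a maximizing word ends with a one. Replacing this one by a zero shows that $X_i^k\le X_i^{k-1}+B$. It follows that
\begin{equation}
\label{eq:skor}
0\le Y_i^k-\max_{1\le l\le i}\bigl(Y_l^{k-1}+W_i^k-W_l^k\bigr)\le B .
\end{equation}
For the upper bound, take the last $l\le i$ with $\pi_l^k>0$, or $l=1$ if there is none. When $k=1$, the maximum equals $W_i^1$, because $W_l^1\ge-(l-1)\mu\ge Y_l^0$.

By Lemma~\ref{lem:basic}(i) and (iv), $W^k$ is the sum of a martingale $\widetilde W^k$ with bounded increments and a drift of expected total variation $O(1)$. Doob's inequality gives $\E\max_{i\le p}|W_i^k|\le C\sqrt p$. By \eqref{eq:skor} and induction on $k$, the same holds for $Y^k$, and hence
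\begin{equation}
\label{eq:push}
\E\sum_{i=2}^p\pi_i^k\le C\sqrt p .
\end{equation}

\emph{Separation.} Fix $k\ge2$ and let $g_i=X_i^k-X_i^{k-1}\in\{0\}\cup[a,\infty)$. We have
\[
g_i\le\Phi_i(X_{i-1}^k)-\Phi_i(X_{i-1}^{k-1})+\pi_i^k .
\]
Lemma~\ref{lem:basic}(iii), with $z=\gamma$, therefore gives
\[
\E e^{-\gamma g_i}-\E e^{-\gamma g_{i-1}}\ge v\gamma^2\,\E[e^{-\gamma g_{i-1}};\,g_{i-1}>0]-C\,\E e^{-\gamma X_{i-1}^{k-1}}-\gamma\,\E\pi_i^k .
\]
Summing, and using (iv) and \eqref{eq:push}, we find $\sum_{i<p}\E[e^{-\gamma g_i};\,g_i>0]\le C\sqrt p$. If $g_{i-1}=0$ and $i\in J$, we can append a one to a word attaining $X_{i-1}^{k-1}$, so $\pi_i^k\ge a$. Thus $a\rho\sum_{i<p}\PP(g_i=0)\le C\sqrt p$ by \eqref{eq:push}. Altogether,
\begin{equation}
\label{eq:sep}
\sum_{i<p}\E e^{-\gamma g_i}\le C\sqrt p/\rho=o(p).
\end{equation}

\emph{Limit.} By Lemma~\ref{lem:basic}(i) and (iv), the predictable quadratic variation of $\widetilde W^k$ at step $i$ is $\sigma^2i+O_{\PP}(1)$, uniformly in $i$. For $1\le k'<k$ we have $X_i^k-X_i^{k'}\ge g_i$. By (ii) and \eqref{eq:sep}, the predictable covariation of $\widetilde W^k$ and $\widetilde W^{k'}$ is then $o_{\PP}(p)$, uniformly in $i\le p$. A vector martingale whose jumps tend uniformly to zero, and whose predictable covariation matrix at each time $u$ tends in probability to $uI$, converges to a standard Brownian motion \cite[Theorem 7.1.4]{EK}. Hence $(W^1,\dots,W^k)$, taken at step $\max\{1,\lfloor pu\rfloor\}$ and divided by $\sigma\sqrt p$, converges to $(\mathsf B_1,\dots,\mathsf B_k)$. The reflection map in \eqref{eq:skor} is continuous for the uniform norm, so $Y_p^k/(\sigma\sqrt p)\Rightarrow V_k(1)$. Theorem~\ref{th:gue} identifies the limit.
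\end{proof}

It remains to count the late words.

\begin{proposition}
\label{prop:count}
Fix $x\in\mathbb R$ and $k\ge1$, and evaluate $K$ and $Z_l$ at $t=\omega p+x\sigma\sqrt p$. On the event $\{K=k\}$,
\[
Z_l=O_{\PP}(p^{\,l-k/2})\quad\text{for each fixed }l\ge k,\qquad\text{and}\qquad p^{k/2}=O_{\PP}(Z_k).
\]
\end{proposition}

\begin{proof}
A word of length $p$ is late when $\tau(w)>\nu p+x\sigma\sqrt p$, for $p$ large.

\emph{Upper bound.} Let $M_l$ count the late words with $l$ ones which are minimal among late words for the coordinatewise order. We claim that $M_l=O_{\PP}(p^{l/2})$.

Let $y>0$ and $j=\lfloor y\sqrt p\rfloor$. Among words with at most $l$ ones which start with $j$ zeros, the largest $\tau$ has the law of $X_{p-j}^l$ for $\rho=1$. By Proposition~\ref{prop:front}, the probability that one of them is late is at most $\PP(\Lambda_l\ge x+y\mu/\sigma)+o(1)$. This is small for large $y$, so it suffices to count words whose first one is at a position $i_1\le j$.

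Let such a word $w$ have its ones at $i_1<\dots<i_l$, and put $i_{l+1}=p+1$. For $2\le h\le l$, let $w^{(h)}$ be obtained by replacing the one at $i_h$ by a zero. Let $\mathcal E_h$ be the event that the prefixes of length $i_{h+1}-1$ of $w$ and $w^{(h)}$ have different values of $\tau$. If $\mathcal E_h$ fails, these prefixes have the same arrival index, so $\tau(w)=\tau(w^{(h)})$ and $w$ is not a minimal late word. At position $i_h$, the two values of $\tau$ are positive and differ by an amount in $[a,B]$. Both then follow the maps $\Phi_i$ up to position $i_{h+1}-1$. By Lemma~\ref{lem:coal},
\[
\PP(\mathcal E_h\mid\mathcal H_{i_h})\le C(i_{h+1}-i_h)^{-1/2},\qquad \mathcal E_h\in\mathcal H_{i_{h+1}-1}.
\]
These bounds multiply by successive conditioning. The differences $i_{h+1}-i_h$, $2\le h\le l$, determine $i_2,\dots,i_l$. The expected number of minimal late words with $l$ ones and $i_1\le j$ is therefore at most
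\[
j\Bigl(C\sum_{n=1}^pn^{-1/2}\Bigr)^{l-1}\le Cy\,p^{l/2},
\]
which proves the claim. Every late word dominates a minimal one. Hence, on $\{K=k\}$,
\[
Z_l\le\sum_{h=k}^lM_h\,p^{\,l-h}=O_{\PP}(p^{\,l-k/2}).
\]

\emph{Lower bound.} Let $y_p\to\infty$ with $y_p\le\sqrt p$, and draw $J$ with $\rho=y_p/\sqrt p$. Let $\mathcal A$ be the event that some late word has at most $k$ ones, all in $J$. Then $\mathcal A\subset\{K\le k\}$. By Proposition~\ref{prop:front}, used with this $\rho$ and with $\rho=1$, both events have probability tending to $\PP(\Lambda_k>x)$. On $\{K=k\}$, the conditional probability of $\mathcal A$ given the clocks is at most $Z_k\rho^k$. Therefore
\[
\PP\Bigl(K=k,\ Z_k\le\frac{p^{k/2}}{2y_p^k}\Bigr)\le2\,\PP(\{K\le k\}\setminus\mathcal A)\longrightarrow0 .
\]
As $y_p$ may diverge arbitrarily slowly, $p^{k/2}/Z_k$ is tight on $\{K=k\}$.
\end{proof}

\begin{remark}
The density $p^{-1/2}$ is the scale at which rare branchings of coalescing walks produce the Brownian net \cite{SS}. This suggested the choice of $\rho$.
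\end{remark}

\section{Performance analysis}
\label{sec:perf}

\subsection{Computational cost}

\begin{theorem}
\label{th:cutoff}
Assume \textup{(H)} and \textup{(N)}. For each $\delta\in(0,1)$ there is $c>0$ such that, w.h.p.,
\begin{align*}
cp^{-q}\le\err(t)&\le Cp^{-q}&&\text{for all }0\le t\le(1-\delta)\omega p,\\
\err(t)&\le p^{-cp}&&\text{for all }t\ge(1+\delta)\omega p .
\end{align*}
In particular, if $\varepsilon=o(p^{-q})$ and $\log(1/\varepsilon)=o(p\log p)$, then $\mathcal T_\varepsilon/(\omega p)\to1$ in probability.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lln}, with $\eta=\delta\mu$, gives $K((1+\delta)\omega p)>\eta'p$ w.h.p. Both upper bounds then follow from Corollary~\ref{cor:super}.

For the lower bound, choose $\delta'\le\delta/2$ as in (N) and let $j_0=\lfloor\delta'p\rfloor$. Write $w_{i,j}=0^{j-1}10^{i-j}$. By Proposition~\ref{prop:lln},
\[
\zeta:=\max_{1\le j\le i\le p}\bigl|i\,\CG+\tau(w_{i,j})-(i\omega-j\nu)\bigr|=o_{\PP}(p).
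\]
We work on the event $\zeta<\delta\omega p/2$. Given $0\le t\le(1-\delta)\omega p$, let $i$ be the least integer with $i\ge j_0$ and $i\omega-j_0\nu-\zeta>t$. Then $i\le p$, and $w_{i,j}$ is late for every $j\le j_0$. If $i>j_0$, minimality gives $i\omega\le t+\omega+j_0\nu+\zeta$. Hence $w_{i,j}$ is late for at most $(\omega+2\zeta)/\nu$ indices $j>j_0$.

Define $n_i=n_i(t)$ and $n_{j-1}=\ell_j(n_j)$ for $j\le i$. By \eqref{eq:galois}, $w_{i,j}$ is late exactly when $n_j<r$, that is, when the term $D_j$ is absent from $\lambda_j^{n_j}$. It follows that $\lambda_{j_0}^{n_{j_0}}=\lambda_{j_0}^0$. For $j_0<j\le i$, the errors $d_j=\|\lambda_j^{n_j}-\lambda_j^*\|$ satisfy
\[
d_j\ge(1-C_0/p)\,d_{j-1}-\alpha\,\mathbf 1_{\{n_j<r\}}-C\alpha p^{-q},
\]
by (H) and Corollary~\ref{cor:super}. Thus
\[
\err(t)\ge d_i\ge(1-C_0/p)^p\,\|\lambda_{j_0}^0-\lambda_{j_0}^*\|-\alpha\,\frac{\omega+2\zeta}{\nu}-Cp^{-2q}.
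\]
The right side does not depend on $t$. Its first term is at least $cp^{-q}$ by (N), and the other two are $o_{\PP}(p^{-q})$.
\end{proof}

\begin{remark}
The obstruction is one of causality. For arbitrary propagators, \eqref{eq:iter}, \eqref{eq:galois} and $\ell_i'\le\ell_i$ show that the value held by processor $p$ does not depend on $F_1$ while the word $10^{p-1}$ is late. This lasts until the time $\omega p+o_{\PP}(p)$.
\end{remark}

The finite termination proved in \cite{MGB} can be quantified as well. This needs no assumption on the propagators or on $T$.

\begin{proposition}
\label{prop:term}
Let $r=1$. Then $\lambda_p^n=\lambda_p^*$ for all $n\ge n(1^p)$, and
\[
\frac{n(1^p)}{p}=\frac32+\frac{\chi^2}{2}+\frac{\CC}{m}+o_{\PP}(1).
\]
For scalar propagators $0<\mathcal G<\mathcal F$ and $u^{(0)}\ne0$, no earlier iterate equals $\lambda_p^*$.
\end{proposition}

\begin{proof}
If $n\ge n(1^i)$, then $\ell_i(n)\ge\ell_i'(n)\ge n(1^{i-1})$, so the first claim follows by induction. The last claim follows from \eqref{eq:exact}. The trajectory $x_i=\tau(1^i)$ satisfies $x_i=\Phi_i(x_{i-1})+\xi_i'$, where $\xi_i'$ is the increment of clock $i$ following $\Phi_i(x_{i-1})$. By the renewal property, the $\xi_i'$ are independent copies of $\xi$. Lemma~\ref{lem:ld} gives $x_p=(\nu+m)p+o_{\PP}(p)$. Finally, $x_p=S_{p,n(1^p)}$, $n(1^p)\le x_p/a\le Cp$, and $\max_{n\le Cp}|S_{p,n}-nm|=o_{\PP}(p)$. Hence $n(1^p)/p=1+\nu/m+o_{\PP}(1)$.
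\end{proof}

\subsection{Fluctuations}

\begin{theorem}
\label{th:window}
Fix $x\in\mathbb R$, and let $t_p=\omega p+x\sigma\sqrt p$ and $K=K(t_p)$.
\begin{enumerate}[(i)]
\item For every $k\ge1$, $\PP(K>k)\to\PP(\Lambda_k\le x)$.
\item Under \textup{(H)} or \textup{(P)}, $\Err(t_p)=O_{\PP}\bigl(p^{-(q+1/2)K}\bigr)$.
\item Under \textup{(L)} or \textup{(P)}, $p^{-(q+1/2)K}=O_{\PP}(\err(t_p))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) is Proposition~\ref{prop:front} with $\rho=1$. The eigenvalue $\Lambda_k$ is at least the maximum of $k$ independent Gaussian diagonal entries, so it tends to infinity in probability with $k$. Thus $K$ is tight, and we may work on $\{K=k\}$ for a fixed $k$. Put
\[
\mathcal M=Z_k\,p^{-(q+1)k},\qquad \mathcal R=\sum_{l=k+1}^{2k-1}Z_l\,p^{-(q+1)l}+p^{-2qk}.
\]
By Proposition~\ref{prop:count}, both $\mathcal M p^{(q+1/2)k}$ and its inverse are tight. The $l$th term of $\mathcal R$ is $O_{\PP}(p^{-ql-k/2})$, and $2q>q+1/2$, so $\mathcal R=o_{\PP}(p^{-(q+1/2)k})$. It therefore suffices to prove, under the respective assumptions, that
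\begin{equation}
\label{eq:two}
\Err(t_p)\le C(\mathcal M+\mathcal R),\qquad \err(t_p)\ge c\,\mathcal M-C\mathcal R .
\end{equation}

Under (H), the first inequality is \eqref{eq:super}, with $Z_l\le p^l/l!$ for $l\ge2k$. Under (L), use \eqref{eq:exact} at $i=p$. All late words with $k$ ones contribute the same vector, and for large $p$,
\begin{equation}
\label{eq:lead}
\|\mathcal G^{p-k}(\mathcal F-\mathcal G)^ku^{(0)}\|\ge c\,p^{-(q+1)k}.
\end{equation}
Indeed, $\|\mathcal Gu\|\ge(1-C_0/p)\|u\|$ for all $u$, and $L^{(q+1)k}u^{(0)}\ne0$. The remaining words contribute at most $C\mathcal R$, which gives the second inequality.

Under (P), we use the spectral theorem, with $z\ge0$ standing for $-\Delta TL$. The symbol of $\mathcal G$ is $\widehat G=1/(1+z)$, and that of $\mathcal F$ lies between $\max\{0,1-z\}$ and $(1+z/2)^{-2}$. The symbol $d$ of $\mathcal G-\mathcal F$ therefore satisfies
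\[
\frac{z^2}{4(1+z)^3}\le d\le\frac{\min\{z^2,1\}}{1+z},\qquad \widehat G+d\le1 .
\]
A word with $l<2k$ ones contributes at most $\Delta T^{2l}\|L^{2l}u^{(0)}\|\le Cp^{-2l}$ to \eqref{eq:exact}. For any set of words of length $i\le p$ with at least $2k$ ones, the symbol of the sum is bounded by
\[
\sum_{l\ge2k}\binom il d^{\,l}\,\widehat G^{\,i-l}\le\binom i{2k}d^{\,2k}(\widehat G+d)^{i-2k}\le p^{2k}z^{4k},
\]
so these words contribute at most $Cp^{-2k}$. Padding words with zeros, as in Corollary~\ref{cor:super}, gives the first inequality of \eqref{eq:two}. Since $Lu^{(0)}\ne0$, the vector $u^{(0)}$ has a nonzero spectral projection on a compact subinterval of $(-\infty,0)$. There, $\widehat G^{\,p}\ge c$ and $d\ge cp^{-2}$. This proves \eqref{eq:lead}, and the second inequality follows as before.
\end{proof}

\begin{corollary}
\label{cor:gue}
Assume \textup{(L)} or \textup{(P)}. Let $k\ge1$, and let the tolerance satisfy
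\[
\varepsilon\,p^{(q+1/2)k}\to0,\qquad \varepsilon\,p^{(q+1/2)(k+1)}\to\infty .
\]
Then $(\mathcal T_\varepsilon-\omega p)/(\sigma\sqrt p)\Rightarrow\Lambda_k$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:window}(ii) and (iii), w.h.p.\ $K>k$ implies $\Err(t_p)\le\varepsilon$, and $K\le k$ implies $\err(t_p)>\varepsilon$. Hence $\PP(\mathcal T_\varepsilon\le t_p)=\PP(K>k)+o(1)$, and (i) applies for every $x$.
\end{proof}

\subsection{Performance gain}

\begin{corollary}
\label{cor:speedup}
Under the assumptions and for the tolerances of either Theorem~\ref{th:cutoff} or Corollary~\ref{cor:gue}, the speedup over the mean sequential cost is
\begin{equation}
\label{eq:speedup}
\frac{p\,\CF}{\mathcal T_\varepsilon}=\frac{\CF}{\frac{1+\chi^2}{2}\bigl(\frac{\CF}{r}+\CG\bigr)+\CG+\CC}+o_{\PP}(1).
\end{equation}
The main term is at most $2r/(1+\chi^2)$, and tends to this value if $\CG,\CC\to0$. For $r=1$, the time $\mathcal T_\varepsilon$ exceeds that of pipelined synchronous Parareal, with the same costs and tolerance, by at least $\mu p-o_{\PP}(p)$.
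\end{corollary}

\begin{proof}
The denominator in \eqref{eq:speedup} is $\omega$, and $\mathcal T_\varepsilon=\omega p+o_{\PP}(p)$. Let $U_{i,k}$ be the time at which processor $i$ completes synchronous iteration $k$. Then $U_{0,k}=0$, $U_{i,0}=i\,\CG$, and
\[
U_{i,k}\le\max\{U_{i,k-1}+b,\ U_{i-1,k}+\CC+\CG\}.
\]
By induction, $U_{p,k}\le p(\CG+\CC)+kb$. Under (H), $k=O(1+\log(1/\varepsilon)/\log p)=o(p)$ iterations suffice, by the remark after Corollary~\ref{cor:super}. Under (P), the symbol bound above, with $k+1$ in place of $2k$, gives an error $O(p^{-k-1})$, so a fixed $k$ suffices.
\end{proof}

For $r=1$ and a tolerance $p^{-s}$ with $s>q$, under (H) and (N), the synchronous iteration count is bounded. The asynchronous count $\kappa\ge(\mathcal T_\varepsilon-\CG)/b-1$ is of order $p$. The ratio of the two counts thus admits no bound that is uniform in the propagators. This does not contradict the expectation of a bounded ratio in \cite{MGB}, which concerns given $F$ and $G$.

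Formula \eqref{eq:speedup} also shows how to recover most of the loss without any waiting. Take $\CF/\CG=100$, with negligible $\CC$ and small $\chi$. The limiting speedup is about $1.9$ for $r=1$, $15$ for $r=10$, and $50$ for $r=100$, against the ideal value $100$.

\section{Comparison with numerical results}
\label{sec:num}

We report no new experiments. The published ones discussed here keep $\Delta T$ fixed rather than $T$, so only Proposition~\ref{prop:term} bears on them directly. In Table~1 of \cite{MGB}, the synchronous method needs between $0.58p$ and $0.72p$ iterations, which places the runs fairly close to finite termination. The asynchronous counts are as follows.
\[
\begin{array}{c|cccccc}
p&16&24&32&48&64&90\\\hline
\kappa&24&34&44&66&92&149\\
\kappa/p&1.50&1.42&1.38&1.38&1.44&1.66
\end{array}
\]
They are close to the value $3/2$ given by Proposition~\ref{prop:term} for small $\chi$ and $\CC$. This agreement is only indicative, since the runs were stopped at a tolerance. In Table~3 of \cite{ZGM}, the synchronous count is $11$ for $p=16,32,64$, while the mean asynchronous count is $26,40,60$. In Table~2 of \cite{MGB}, on the other hand, $\kappa$ does not grow with $p$, which is possible for a dissipative problem on a growing interval.

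Both papers also report asynchronous runs that are faster than the synchronous ones. Our model has a constant latency and charges nothing for blocking calls or convergence tests, so it does not describe the synchronous overheads of those implementations.

\section{Conclusion}
\label{sec:concl}

A correction that reaches a busy processor waits, on average, at least half a cycle before it is passed on. Under our assumptions, these waits determine the running time of asynchronous Parareal on a fixed interval, and limit its asymptotic speedup to less than twice the number of reads per fine solve. For the linear problems considered, their fluctuations give the GUE laws, and the coalescence of delayed corrections gives the exponent $q+1/2$. The results are asymptotic, and the constants depend on the law of $\xi$, so nearly deterministic clocks may need a large $p$. Random latencies, and the corresponding laws for fixed dissipative propagators on growing intervals, are not treated here.

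\end{document}
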